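# TANGO with Redundant Parameters: Natural Gradient and Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** TANGO is a matrix-free algorithm that tends to the natural gradient flow at small learning rates, provided the Fisher matrix $J$ is invertible. We find its limit when $J$ is singular, as it is for overparameterized or rescalable networks. The predictions still follow the natural gradient. Among equivalent parameters, however, TANGO moves like a heavy ball, under a noise-induced force that does not vanish with the learning rate. At a well-specified optimum, and to first order in the inner step size $\gamma$, this force descends the Bayesian Occam penalty $\ln\det^+J$.

As a result, TANGO can select a flat minimum with learning rates $1/k$, while its predictions come within a factor $1+O(\gamma)$ of the Cramér–Rao bound. The force can also be harmful. On well-specified one-hidden-layer networks with rescalable units and more than twice as many inputs as outputs, it carries TANGO out of the region where $\gamma$ is known to be safe, however small $\gamma$ is.

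---

We fit a model $p_\theta(y|x)$, with $\theta\in\mathbb R^d$, to a data distribution $\mathcal D$ by minimizing $L(\theta):=\mathbb E\,\ell(y|x)$, where $\ell:=-\ln p_\theta$. The following algorithm is due to Ollivier [Oll17].

**Definition 1 (TANGO).** *Fix $\gamma>0$ and nonincreasing learning rates $\delta_k\in(0,1]$ with $\sum\delta_k=\infty$. Start from $\theta_0$ and $v_0=0$. At step $k$, draw $(x_k,y_k)\sim\mathcal D$ and $\tilde y_k\sim p_{\theta_{k-1}}(\cdot|x_k)$; the outer product variant takes $\tilde y_k=y_k$. Let $g_k$ and $\tilde g_k$ be the gradients of $\ell(y_k|x_k)$ and $\ell(\tilde y_k|x_k)$ at $\theta_{k-1}$, and set*
$$v_k=(1-\delta_{k-1})(\mathrm{Id}-\gamma\,\tilde g_k\tilde g_k^\top)\,v_{k-1}+\gamma g_k,\qquad \theta_k=\theta_{k-1}-\delta_kv_k.\tag{1}$$

Write $\hat A:=\tilde g\tilde g^\top$. The Fisher matrix is $J:=\mathbb E\hat A$. Let $R^2(\theta)$ be the least constant such that $\mathbb E\hat A^2\preceq R^2J$. If $J$ is uniformly positive definite and $\gamma R^2\le1$, then TANGO converges to the flow $\dot\theta=-J^{-1}\nabla L$ as the learning rate tends to $0$ [Oll17, Theorems 3 and 5].

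But $J$ is singular whenever a continuum of parameters gives the same predictions. *Which of these parameters does TANGO pick?* Every vector added to $v$ lies in the range of $J$, so one expects the pseudo-inverse flow $\dot\theta=-J^+\nabla L$, which stops on reaching a minimum. This expectation is wrong. We prove the following.

1. The limit solves a first-order equation for the predictions and a second-order equation in the redundant directions (Theorem 2).
2. At an optimum where the gradient noise has covariance $\sigma^2J$, the force in the redundant directions is $-\frac{\gamma\sigma^2}{4}\nabla U+O(\gamma^2)$. Here $U:=\ln\det^+J$, and $\det^+$ is the product of the nonzero eigenvalues. For Gaussian gradients the force is explicit for every stable $\gamma$ (Proposition 3).
3. With square-summable rates, TANGO converges to within $O(\gamma)$ of a nondegenerate minimizer of $U$ among the optimal parameters. With rates $1/k$, the asymptotic covariance of the predictions is at most $2/(2-\gamma R^2)$ times the Cramér–Rao bound (Theorem 4).
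4. On one-hidden-layer networks the force can increase $\gamma R^2$ almost to $2$, whatever $\gamma$ is (Theorem 5). For linear regression through one hidden unit with at least four inputs, the limit blows up in finite time (Theorem 7).

Under a flat prior, Laplace's approximation weights each optimal parameter by the Occam factor $e^{-U/2}$ [Mac92]. So TANGO seeks the parameters that a Bayesian would prefer.

To see informally where the force comes from, suppose the model is invariant under $\theta\mapsto e^{sX}\theta$ for some matrix $X$. Then $g$ and $\tilde g$ are orthogonal to $X\theta$. By (1), the momentum $m_k:=v_k\cdot X\theta_k$ satisfies exactly
$$m_k=(1-\delta_{k-1})\,m_{k-1}-\delta_k\,v_k^\top Xv_k.$$
Since $\gamma$ is fixed, the fluctuations of $v$ do not shrink with $\delta_k$, and the last term does not average to zero. It is a centrifugal force. The factor $1-\delta_{k-1}$, which has no effect on the limit when $J$ is invertible, is the only friction opposing it.

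**Related work.** For overparameterized networks, the natural gradient is usually defined with the pseudo-inverse [ZMG19]. Momentum in the kernel can make the related SPRING method diverge [WL26], and inertia in such directions is used on purpose in [RP26]. Momentum identities arising from symmetries appear in [KSG+21].

The drift of noisy gradient descent along a manifold of minima is well studied [BGVV20, DML21, LWA22]. Label noise decreases the trace of the Hessian. Isotropic noise gives a log-determinant drift together with a diffusion [LWA22]. These drifts take about $\eta^{-2}$ steps at learning rate $\eta$. Momentum replaces $\eta$ by the effective learning rate [CCG22], and injected noise of variance $\sigma^2$ can give $(\eta\sigma^2)^{-1}$ steps, with $\sigma\to0$ [SSP24]. In these results, flattening becomes infinitely slower than fitting as the perturbation of the predictions vanishes. In TANGO both take a number of steps proportional to $1/\delta$. Polyak step sizes offer another route to flat minima, for the top Hessian eigenvalue [CAH26]. We know of no earlier algorithm proved to select a flat minimum while nearly attaining the Cramér–Rao bound.

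Our limit has antecedents in mechanics. Friction proportional to the noise covariance acts as a thermostat, as in the sampler of [SZLS15]. Large friction enforces constraints [Eld16], and thermal velocities survive in the constrained directions [JBR26]. In polymer physics $U$ is known as the Fixman potential [Fix74, Rei00], and a related log-volume term appears in [MSV26]. A rigorous high-friction limit is proved in [HNS26] for linear constraints, where our force vanishes. Here the constraints are curved and the friction itself is random.

Our averaging argument uses the Poisson equation method [BMP90]. The variance calculation for frozen $\theta$ is that of least-mean-squares filters [FW85, DB15].

**Discussion and shortcomings.** The results hold on a region where $J$ has constant rank, and say nothing after the trajectory leaves it or loses mean-square stability. Theorem 4 needs a nondegenerate minimum of $U$, which excludes continuous isometric symmetries. The motion toward that minimum has speed of order $\gamma$, so it is slow under rates $1/k$. The theorem allows an initial phase at constant rate for this reason. We do not track how the constants depend on the dimension.

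**The limit of TANGO on a redundant model.** We work on an open set $\Omega\subset\mathbb R^d$ under two standing assumptions.

- On the inputs of $\mathcal D$, the model depends on $\theta$ only through a smooth submersion $f:\Omega\to\mathbb R^r$, and the Fisher matrix $\bar J(f)$ with respect to $f$ is invertible.
- The first and second moments of the pair $(g,\hat A)$ are smooth in $\theta$, with $\mathbb Eg=\nabla L$. Moreover $\mathbb E|g|^4+\mathbb E|\tilde g|^8$ is locally bounded.

We call $f$ the *predictions* and its level sets the *fibers*. For instance, $f$ may list the outputs of an overparameterized network on the training inputs, or be coordinates on the quotient by a symmetry group. For ReLU networks on finitely many inputs, $\Omega$ avoids the kinks.

We have $J=Df^\top\bar J\,Df$, and $g,\tilde g$ lie in the range of $J$. Let $P$ be the orthogonal projector onto $\ker J$, the tangent space of the fiber. Set
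$$Q:=\mathrm{Id}-P,\qquad n:=J^+\nabla L,\qquad K:=Q-\gamma\hat A,\qquad \mathcal T(M):=\mathbb E[KMK].$$
The operator $\mathcal T$ acts on symmetric matrices. It is self-adjoint and preserves the order $\preceq$. Let $\Omega_\gamma\subset\Omega$ be the open set where its spectral radius is less than $1$. On $\Omega_\gamma$, put
$$N:=\mathbb E\,(g-\hat An)(g-\hat An)^\top,\qquad V:=\gamma^2\sum_{j\ge0}\mathcal T^j(N).$$
Thus $V=QVQ$ is the stationary covariance of $v$ when $\theta$ is frozen.

Define a linear map $\Gamma$ from symmetric matrices to vectors by $\Gamma(uu^\top):=(\partial_uP)u$. Differentiating $P^2=P$ gives
$$P(\partial P)P=0,\qquad(\partial P)Q=P\,\partial P,\qquad Q\,\partial P=(\partial P)P.$$
In particular $\Gamma(V)\in\ker J$.

**Theorem 2.** *Let $\theta_0\in\Omega_\gamma$, and let $(\theta^t)_{0\le t<T_*}$ be the maximal solution in $\Omega_\gamma$ of*
$$Q\dot\theta=-n,\qquad P(\ddot\theta+\dot\theta)=\Gamma(V),\qquad\theta^0=\theta_0,\quad P\dot\theta^0=0.\tag{2}$$
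*Let $T<T_*$ and $t_k:=\delta_1+\dots+\delta_k$. There is $q\in(1,2]$ such that, for every $\epsilon>0$ and all small enough $\delta_0$, with probability at least $1-\epsilon$,*
$$\max_{t_k\le T}|\theta_k-\theta^{t_k}|\le C_\epsilon\,\delta_0^{1-1/q}.$$
*One can take $q=2$ if $\gamma|\tilde g|^2\le1$ almost surely near the trajectory. Moreover, in probability as $\delta_0\to0$,*
$$\sum_{t_k\le T}\delta_k|v_k|^2\to\int_0^T\big(|\dot\theta|^2+\operatorname{tr}V\big)\,dt.$$

The first equation in (2) says that $\dot f=-\bar J^{-1}\nabla_fL$, which is the natural gradient flow of the predictions.

It is convenient to write (2) as a first-order system $\dot Z=h(Z)$ for $Z=(\theta,w)\in\Omega_\gamma\times\mathbb R^d$, started at $w=0$:
$$\dot\theta=-\bar v,\qquad\dot w=-w-\Gamma(\bar v\bar v^\top+V),\qquad\bar v:=n+Pw.\tag{3}$$
The projector identities give $\frac{d}{dt}(Qw)=(\partial_{\bar v}P-\mathrm{Id})\,Qw$. So $Qw$ stays zero and $w=-P\dot\theta$. Differentiating this last relation shows that (3) is equivalent to (2).

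Since $w\cdot(\partial P)w=0$, on compact subsets of $\Omega$ we have
$$\tfrac{d}{dt}|w|\le-|w|+C|n|\,(|n|+|w|)+C\operatorname{tr}V.\tag{4}$$
Hence $T_*=\infty$ if $\theta^t$ stays in a compact subset of $\Omega_\gamma$.

We prove Theorem 2 after drawing its consequences.

**The force and the Occam factor.** Let $\lambda_1\ge\dots\ge\lambda_r$ be the nonzero eigenvalues of $J$.

**Proposition 3.**

*(a) If $\xi$ is a vector field tangent to the fibers and $M=QMQ$, then $\xi\cdot\Gamma(M)=\operatorname{tr}(M\,D\xi)$. Moreover $\Gamma(Q)=-\frac12P\nabla U$.*

*(b) If $\gamma R^2<2$, then $\theta\in\Omega_\gamma$. If also $\sigma_-^2J\preceq N\preceq\sigma_+^2J$, then*
$$\frac{\gamma\sigma_-^2}{2}\,Q\preceq V\preceq\frac{\gamma\sigma_+^2}{2-\gamma R^2}\,Q.$$

*(c) Suppose that $\mathbb E[\hat AM\hat A]=\kappa\,(2JMJ+\operatorname{tr}(JM)J)$ for all symmetric $M$, as holds with $\kappa=1$ for centered Gaussian $\tilde g$. Put $\beta:=\kappa\gamma$ and $\Xi:=\frac12\sum_i\frac{\beta\lambda_i}{1-\beta\lambda_i}$. Then $\theta\in\Omega_\gamma$ if and only if $\beta\lambda_1<1$ and $\Xi<1$. If also $N=\sigma^2J$, then with $\tau:=\frac{\gamma\sigma^2}{2(1-\Xi)}$,*
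$$V=\tau(\mathrm{Id}-\beta J)^{-1}Q,\qquad\Gamma(V)=-\frac\tau2\,P\nabla\sum_i\ln\frac{\lambda_i}{1-\beta\lambda_i}.$$

At a critical point of $L$ we have $N=\mathbb Egg^\top$. This equals $J$ if the predictions are the true ones, and always in the outer product variant. When $N=\sigma^2J$, parts (a) and (b) give
$$\Gamma(V)=-\frac{\gamma\sigma^2}{4}P\nabla U+O(\gamma^2).$$

**Proof.** (a) Differentiating $P\xi=\xi$ gives $(\partial_uP)\xi=Q\,\partial_u\xi$. For $u=Qu$ this yields $\xi\cdot\Gamma(uu^\top)=u\cdot\partial_u\xi$, which is the first claim.

Differentiating $Df\,\xi=0$ gives $\partial_\xi Df=-Df\,D\xi$. Hence $\partial_\xi J=-J\,D\xi-D\xi^\top J$. So if $M=QMQ$ commutes with $J$,
$$\xi\cdot\Gamma(M)=-\tfrac12\operatorname{tr}(MJ^+\partial_\xi J).\tag{5}$$
For $M=Q$, the right-hand side is $-\frac12\partial_\xi U$.

(b) We have $Q-\mathcal T(Q)=2\gamma J-\gamma^2\mathbb E\hat A^2$, so that
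$$\gamma(2-\gamma R^2)J\preceq Q-\mathcal T(Q)\preceq2\gamma J.$$
Thus $\mathcal T(Q)\preceq(1-c)Q$ for some $c>0$. Since $\mathcal T$ preserves order and $\mathcal T(\mathrm{Id})=\mathcal T(Q)$, its spectral radius is less than $1$. Applying $\sum_j\mathcal T^j$ to the displayed inequalities gives the bounds on $V$.

(c) The operator $\mathcal T$ preserves the matrices $M=QMQ$ that are diagonal in an eigenbasis of $J$. If such an $M$ has entries $m_i$, the equation $M-\mathcal T(M)=\gamma^2\sigma^2J$ reads
$$2(1-\beta\lambda_i)\,m_i=\gamma\sigma^2+\beta\sum_j\lambda_jm_j.$$
Call the right-hand side $2\tau$. Then $m_i=\tau/(1-\beta\lambda_i)$ and $2\tau(1-\Xi)=\gamma\sigma^2$.

For $\sigma=1$, a positive solution therefore exists exactly when $\beta\lambda_1<1$ and $\Xi<1$. Such a solution implies stability, as in (b). Conversely, stability produces the positive solution $\gamma^2\sum_j\mathcal T^j(J)$. The formula for $\Gamma(V)$ follows from (5), since $\ln\frac{\lambda}{1-\beta\lambda}$ has derivative $\frac1{\lambda(1-\beta\lambda)}$. ∎

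**Selecting a flat minimum at the statistical rate.** Call the solution of (2) with $V$ replaced by $0$ the *noise-free trajectory*. It does not depend on $\gamma$.

**Theorem 4.** *Assume the following.*

- *The noise-free trajectory converges to some $\theta_\infty\in\Omega$. The point $f_*:=f(\theta_\infty)$ is a local minimum of $L$, with $\nabla_f^2L$ positive definite.*
- *On the fiber $\mathcal M:=f^{-1}(f_*)$, we have $\mathbb Egg^\top=\sigma^2J$ with $\sigma>0$.*
- *The flow $\dot\theta=-P\nabla U$ started at $\theta_\infty$ converges to a nondegenerate local minimum $\theta_*$ of $U|_{\mathcal M}$.*

*Then for every small enough $\gamma$, the solution of (2) converges to a point $\theta_\gamma\in\mathcal M$ with $\theta_\gamma=\theta_*+O(\gamma)$. There is a constant $C$, independent of the learning rates, and an event $\mathcal G$ such that*
$$\Pr(\mathcal G)\ge1-C\Big(\sum_k\delta_k^2\Big)^{1/2},\qquad\theta_k\to\theta_\gamma\ \text{ almost surely on }\mathcal G.$$

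*Suppose further that $\sigma=1$ and $\nabla_f^2L(f_*)=\bar J(f_*)$, as for a well-specified model. Suppose that $\Pr(\mathcal G)>0$ and that $\delta_k=1/(k+k_0)$ for large $k$, with $k_0$ an integer. Then, conditionally on $\mathcal G$,*
$$\sqrt k\,\big(f(\theta_k)-f_*\big)\Rightarrow\mathcal N(0,C_\gamma),\qquad\bar J^{-1}\preceq C_\gamma\preceq\frac{2}{2-\gamma R^2(\theta_\gamma)}\,\bar J^{-1}.$$

The proof is in the Appendix.

On a fiber, $U$ differs by a constant from $\ln\det(Df\,Df^\top)$. For an overparameterized network this is the log-determinant of the tangent kernel on the training inputs. For $f_i=a_ib_i$ with nonzero targets, it is $\sum_i\ln(a_i^2+b_i^2)$. In that case the third assumption holds from every point of $\mathcal M$, and $\theta_*$ is balanced.

**No choice of $\gamma$ stays safe.** The potential $U$ need not be bounded below on a fiber. Consider a one-hidden-layer network whose unit $j$ has incoming weights $a_j\in\mathbb R^{d_{\rm in}}$ and outgoing weights $b_j\in\mathbb R^{d_{\rm out}}$, all nonzero on $\Omega$. We assume that the fibers are exactly the orbits of the rescalings $(a_j,b_j)\mapsto(e^{s_j}a_j,e^{-s_j}b_j)$. We also assume that the natural gradient flow $f^t$ started at $f(\theta_0)$ converges to some $f_*\in f(\Omega)$.

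**Theorem 5.** *Suppose that $d_{\rm in}\ge2$, and that $\sigma_-^2J\preceq\mathbb Egg^\top\preceq\sigma_+^2J$ on the fiber of $f_*$, with $\sigma_->0$. For every $\gamma>0$ such that $\theta_0\in\Omega_\gamma$, there is a time $t<T_*$ at which*
$$\gamma R^2(\theta^t)>\rho:=2-\frac{2\sigma_+^2}{\sigma_-^2}\,\frac{d_{\rm out}}{d_{\rm in}-1}.$$

For a well-specified model with $d_{\rm in}>2d_{\rm out}$, we have $\rho\ge1$. By Theorem 2, TANGO then leaves the region $\gamma R^2\le1$ with probability tending to $1$ as $\delta_0\to0$. Decreasing $\gamma$ does not prevent this.

Fix a unit $j$. Let $\pi_a,\pi_b$ be the coordinate projectors onto $a_j$ and $b_j$, and put $X_j:=\pi_a-\pi_b$. The vectors $X_i\theta$ form an orthogonal basis of $\ker J$. So, with $\alpha:=|a_j|^2/(|a_j|^2+|b_j|^2)$,
$$\operatorname{tr}(\pi_aQ)=d_{\rm in}-\alpha,\qquad\operatorname{tr}(\pi_bQ)=d_{\rm out}-1+\alpha.\tag{6}$$

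**Lemma 6.** *The trajectory $(\theta^t)_{t<T_*}$ lies in a compact subset of $\Omega$. If $T_*=\infty$, then $\liminf_{t\to\infty}\operatorname{tr}(X_jV)\le0$.*

**Proof.** For a unit top eigenvector $u$ of $J$,
$$\langle uu^\top,\mathcal T(uu^\top)\rangle=\mathbb E(u^\top Ku)^2\ge(1-\gamma\lambda_1)^2.$$
So $\gamma\lambda_1<2$ on $\Omega_\gamma$.

Since $f$ is an open map and $f^t$ converges, we can write $\theta^t=G\theta'$. Here $\theta'$ lies in a fixed compact subset of $\Omega$, and $G=\exp(\sum_is_iX_i)$. Then $J(\theta^t)=G^{-1}J(\theta')G^{-1}$. No nonzero vector of $\ker J$ is supported on a single $a_i$ or a single $b_i$. So the corresponding diagonal blocks of $J(\theta')$ have traces bounded below. This gives $\operatorname{tr}J(\theta^t)\ge c\max_ie^{2|s_i|}$, so the $s_i$ are bounded.

Now let $T_*=\infty$, so that $n(\theta^t)\to0$. Put $e:=X_j\theta/|X_j\theta|$ and $\mu:=e\cdot\dot\theta$. On the coordinates of unit $j$, $\dot\theta$ agrees with $\mu e-n$. The vector $\dot e$ is supported on these coordinates, is orthogonal to $e$, and has size $O(|\mu|+|n|)$. Hence (2) and Proposition 3(a) give
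$$\dot\mu=-\mu+\frac{\operatorname{tr}(X_jV)}{|X_j\theta|}+O\big(|n|(|\mu|+|n|)\big).$$
If $\liminf\operatorname{tr}(X_jV)>0$, it follows that $\liminf\mu>0$. But $\frac d{dt}(|a_j|^2-|b_j|^2)=2\mu|X_j\theta|$, which then contradicts compactness. ∎

**Proof of Theorem 5.** Suppose that $\gamma R^2\le\rho$ along the whole trajectory. This condition is closed and $\rho<2$. By Lemma 6 and Proposition 3(b), the trajectory lies in a compact subset of $\Omega_\gamma$, so $T_*=\infty$.

We have $N=Df^\top\bar N(f)Df$ with $\bar N$ continuous, and $f_*$ is critical. Hence $(\sigma_-^2-o(1))J\preceq N\preceq(\sigma_+^2+o(1))J$ as $t\to\infty$. By Proposition 3(b) and (6),
$$\operatorname{tr}(X_jV)\ge\frac{\gamma\sigma_-^2}2(d_{\rm in}-\alpha)-\frac{\gamma\sigma_+^2}{2-\rho}\,d_{\rm out}-o(1)=\frac{\gamma\sigma_-^2}2(1-\alpha)-o(1).$$
By compactness, $1-\alpha$ is bounded below. This contradicts Lemma 6. ∎

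In the simplest case, we can follow the trajectory all the way to the loss of stability.

**Theorem 7.** *Let $x\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^{d_{\rm in}}$, and let $y$ given $x$ have law $\mathcal N(f_*\cdot x,1)$. Fit the model $\mathcal N(b\,a\cdot x,1)$ on $\Omega=\{a\ne0,\ b>0\}$, so that $f=ba$. Assume that the segment from $f(\theta_0)$ to $f_*$ avoids $0$.*

*If $d_{\rm in}\ge4$, then $T_*<\infty$ for every $\gamma>0$ such that $\theta_0\in\Omega_\gamma$. Moreover, for a constant rate $\delta\to0$,*
$$\delta\sum_{k\le T_*/\delta}|v_k|^2\to\infty\quad\text{in probability.}$$
*If $d_{\rm in}\le3$ and $\gamma$ is small, then (2) has a rest point in $\Omega_\gamma$.*

By contrast, under the assumptions of [Oll17, Lemma 7], $\mathbb E|v_k|^2$ is bounded for all time.

**Proof.** Put $\Delta:=f-f_*$. Then $\bar J=\mathrm{Id}$ and $\dot\Delta=-\Delta$. With independent standard Gaussians $\epsilon,\tilde\epsilon$,
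$$\tilde g=-\tilde\epsilon\,Df^\top x,\qquad g-\hat An=\big((1-\tilde\epsilon^2)\,\Delta\cdot x-\epsilon\big)Df^\top x.$$
So Proposition 3(c) applies with $\kappa=3$, and $J\preceq N\preceq(1+6|\Delta|^2)J$.

On $\Omega_\gamma$, the inequality $\Xi<1$ forces $\beta\lambda_1<2/3$. With $\tau=\gamma/(2(1-\Xi))\ge\gamma/2$, we obtain
$$\tau Q\preceq V\preceq3\tau(1+6|\Delta|^2)\,Q.$$
For $d_{\rm in}\ge4$, (6) then gives $\operatorname{tr}(X_1V)\ge\tau\big(4(1-\alpha)-18|\Delta|^2\big)$. By Lemma 6, $T_*<\infty$.

Suppose that $\int_0^{T_*}\operatorname{tr}V\,dt$ is finite. By (4), $w$ is bounded. So $\theta^t$ is Lipschitz and has a limit in $\Omega$. By maximality this limit is not in $\Omega_\gamma$. As $\beta\lambda_1\le2/3$ there, $\Xi$ is smooth near the limit and equals $1$ at it. Thus $1-\Xi(\theta^t)\le C(T_*-t)$, and $\operatorname{tr}V\ge c/(T_*-t)$. This is a contradiction, so the integral is infinite. Apply Theorem 2 and let $T\uparrow T_*$.

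For the last claim, work on the fiber of $f_*$. The nonzero eigenvalues of $J$ are $\lambda_1=|\theta|^2$, and $b^2$ with multiplicity $d_{\rm in}-1$. Proposition 3(c) gives
$$\frac{\operatorname{tr}(X_1V)}{\tau}=\frac{d_{\rm in}-1}{1-\beta b^2}+\frac{1-2\alpha}{1-\beta|\theta|^2}.$$
This is nonnegative at $|a|=b$. At the point with $|a|>b$ and $\beta|\theta|^2=3/5$, it tends to $d_{\rm in}-7/2<0$ as $\gamma\to0$. Between these two points $\Xi\le3/4+o(1)$. So the force vanishes somewhere in $\Omega_\gamma$. ∎

**Convergence of TANGO to the limit equation.** Set $w_k:=P(\theta_k)v_k$ and $Z_k:=(\theta_k,w_k)$. Fix a compact set $\mathcal K\subset\Omega_\gamma$ containing $\theta_0$, and a number $W\ge1$. Given $\eta\in(0,1]$, let $\nu$ be the first $k$ such that
$$\delta_k|v_k|>\eta,\quad\text{or}\quad\theta_k\notin\mathcal K,\quad\text{or}\quad|w_k|>W.$$
Call step $k$ *regular* if $k\le\nu$ and $\delta_k|v_k|\le\eta$. We take $\eta$ small enough that the closed $\eta$-neighborhood of $\mathcal K$ lies in $\Omega_\gamma$. Constants below never depend on the learning rates.

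**Lemma 8.** *There are $q\in(1,2]$ and $\eta>0$ such that $\sup_k\mathbb E\big[|v_k|^{2q}1_{k\le\nu}\big]\le C$. One can take $q=2$ if $\gamma|\tilde g|^2\le1$ almost surely on $\mathcal K$, or if $\gamma$ is small enough given $\mathcal K$.*

**Proof.** Let $H(\theta):=\sum_j\mathcal T^j(\mathrm{Id})$ and $|v|_\theta^2:=v^\top H(\theta)v$. Since $\mathcal T(H)=H-\mathrm{Id}$, on $\mathcal K$ we have $\mathbb E|Kv|_\theta^2\le(1-c)|v|_\theta^2$. Also $\mathbb E|Kv|_\theta^4\le C|v|_\theta^4$. By Hölder's inequality, there are $q>1$ and $\varrho<1$ such that
$$\big\|\,|Kv|_\theta\big\|_{L^{2q}}\le\varrho\,|v|_\theta.\tag{7}$$

In the two special cases, (7) holds with $q=2$ and the Euclidean norm. In the first case, $|Kv|\le|v|$ and $\mathbb E|Kv|^2\le(1-\gamma\lambda_r)|v|^2$. In the second, expanding gives $\mathbb E|Kv|^4\le(1-4\gamma\lambda_r+C\gamma^2)|Qv|^4$.

Choose $\eta$ so that the norms at two points of $\mathcal K$ within distance $\eta$ differ by a factor at most $\varrho^{-1/2}$. Equation (1) reads
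$$v_k=(1-\delta_{k-1})(K_kv_{k-1}+w_{k-1})+\gamma g_k.$$
The event $\{k\le\nu\}$ is determined before step $k$. On it, $|w_{k-1}|\le W$, and the previous step had length at most $\eta$. Hence $A_k:=\big\|1_{k\le\nu}|v_k|_{\theta_{k-1}}\big\|_{L^{2q}}$ satisfies $A_k\le\varrho^{1/2}A_{k-1}+C$, and is bounded. ∎

Fix a horizon $\bar k\le\infty$, and assume that $\varepsilon:=\big(\sum_{0\le k\le\bar k}\delta_k^q\big)^{1/q}\le1$. Call a sequence $(S_m)$ *negligible* if it has two properties:

- $\mathbb E\sup|S_m|\le C\varepsilon$, the supremum being over regular steps $m\le\bar k$;
- when $\bar k=\infty$, $S_m$ converges almost surely on $\{\nu=\infty\}$.

At a regular step, $\delta_k^2(1+|v_k|)^3\le C\delta_k^q(1+|v_k|)^{2q}$. So by Lemma 8, partial sums of terms $O\big(\delta_k^2(1+|v_k|)^3+\delta_{k-1}^2\big)$ are negligible.

**Lemma 9.** *Let $\phi(\theta,v)$ be a polynomial of degree at most $2$ in $v$, with coefficients smooth on $\Omega_\gamma$. Let $\bar\phi(\theta,w)$ be its expectation when $v$ has mean $n+Pw$ and covariance $V$. Then*
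$$S_m:=\sum_{k\le m}\delta_k\big(\phi(\theta_{k-1},v_k)-\bar\phi(Z_{k-1})\big)$$
*is negligible.*

**Proof.** Freeze $\theta$, and let $\Pi$ be the transition operator of the chain $v\mapsto(\mathrm{Id}-\gamma\hat A)v+\gamma g$. This chain preserves $Pv$. It sends $z:=Qv-n$ to $Kz+\gamma(g-\hat An)$, and the last term is centered. Therefore
$$(1-\Pi)z=\gamma Jz,\qquad(1-\Pi)(zz^\top)=(1-\mathcal T)(zz^\top-V)-\Lambda z,$$
where $\Lambda z$ collects the cross terms and is linear in $z$.

The difference $\phi(\theta,v)-\bar\phi(\theta,v)$ is the sum of a linear form in $z$, with coefficients affine in $Pv$, and a linear form in $zz^\top-V$. Invert $\gamma J$ on its range, and invert $1-\mathcal T$. This gives a polynomial $\psi$, of the same kind as $\phi$, such that $\phi-\bar\phi=\psi-\chi$ with $\chi:=\Pi\psi$.

Put $\chi_k:=\chi(\theta_k,(1-\delta_k)v_k)$. By (1), $I_k:=\psi(\theta_{k-1},v_k)-\chi_{k-1}$ is a martingale increment. Also $P(\theta_{k-1})v_k=(1-\delta_{k-1})w_{k-1}$. So at a regular step,
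$$\phi(\theta_{k-1},v_k)-\bar\phi(Z_{k-1})=I_k+(\chi_{k-1}-\chi_k)+O\big(\delta_k(1+|v_k|)^3+\delta_{k-1}\big).\tag{8}$$

After multiplication by $\delta_k$, the last term has negligible sums. By Lemma 8 and the Burkholder–Davis–Gundy inequality with $q\le2$, the martingale $\sum\delta_kI_k1_{k\le\nu}$ has a supremum of $L^q$ norm at most $C\varepsilon$. So it is negligible too.

Finally, summation by parts gives
$$\sum_{k\le m}\delta_k(\chi_{k-1}-\chi_k)=\delta_1\chi_0-\delta_m\chi_m+\sum_{k<m}(\delta_{k+1}-\delta_k)\chi_k.$$
Summing over regular steps, $\mathbb E\sum|\delta_k\chi_k|^q\le C\varepsilon^q$. Since the rates are monotone, also $\mathbb E\sum|\delta_{k+1}-\delta_k|\,|\chi_k|\le C\delta_1$. So this part is negligible. ∎

**Corollary 10.** *The sequence $\zeta_m:=Z_m-Z_0-\sum_{k\le m}\delta_kh(Z_{k-1})$ is negligible. With probability at least $1-C\varepsilon$, all steps $k\le\min(\nu,\bar k)$ are regular.*

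**Proof.** We have $\theta_k-\theta_{k-1}=-\delta_kv_k$. At a regular step, a Taylor expansion of $P$ gives
$$w_k-w_{k-1}=-\delta_{k-1}w_{k-1}-\delta_k\,\Gamma_{\theta_{k-1}}(v_kv_k^\top)+O(\delta_k^2|v_k|^3).$$
Replacing $\delta_{k-1}$ by $\delta_k$ costs at most $W\delta_0$ in total. Now apply Lemma 9 to $\phi=v$ and to $\phi=\Gamma(vv^\top)$.

The second claim follows from Lemma 8 and Markov's inequality, which bound the failure probability by $C\sum\delta_k^{2q}\le C\varepsilon$. ∎

**Proof of Theorem 2.** Let $\mathcal K$ be a compact neighborhood of $(\theta^t)_{t\le T}$, and let $W:=1+\max_{t\le T}|w^t|$. Let $\bar k$ be the last $k$ with $t_k\le T$. Then $\varepsilon\le C\delta_0^{1-1/q}$.

By Corollary 10, for small $\delta_0$, with probability at least $1-\epsilon$, all steps $m\le\min(\nu,\bar k)$ are regular and satisfy $|\zeta_m|\le C_\epsilon\varepsilon$. On this event, the discrete Gronwall inequality gives
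$$|Z_m-Z^{t_m}|\le C(C_\epsilon\varepsilon+\delta_0)\qquad\text{for }m\le\min(\nu,\bar k).$$
For small $\delta_0$, this rules out stopping by time $\bar k$. The first claim follows. The last claim is Lemma 9 with $\phi=|v|^2$. ∎

## Appendix A. Additional proofs

**Proof of Theorem 4.** Let $\mathcal K\subset\Omega$ be a compact neighborhood of the closures of the two curves in the assumptions. For small $\gamma$, we have $\mathcal K\subset\Omega_\gamma$, and Lemma 8 holds with $q=2$. In Steps 1 to 3, the constants do not depend on $\gamma$.

*Step 1: the rest point.* The matrix $M=V/\gamma$ solves
$$JM+MJ-\gamma\,\mathbb E[\hat AM\hat A]=N,\qquad M=QMQ.$$
So $F_\gamma:=\Gamma(V)/\gamma$ is smooth in $(\theta,\gamma)$, including at $\gamma=0$. It is tangent to the fibers. By Proposition 3(a), $F_0=-\frac{\sigma^2}4P\nabla U$ on $\mathcal M$. The implicit function theorem gives a zero $\theta_\gamma=\theta_*+O(\gamma)$ of $F_\gamma$ on $\mathcal M$.

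*Step 2: the limit trajectory approaches $\theta_*$.* The curve $f^t$ does not depend on $\gamma$, and it converges exponentially to $f_*$. So while $\theta^t\in\mathcal K$, we have $|n|\le Ce^{-ct}$ for some $c\in(0,1)$. Then (4) gives $|w|\le C(e^{-ct}+\gamma)$. By (3), the point $u:=\theta-w$ satisfies
$$\dot u=\gamma F_\gamma(\theta)+O(|w|^2+e^{-ct}).\tag{9}$$
For large $t$ and small $\gamma$, the right-hand side is $\gamma F_0(u)+O(\gamma^2+e^{-ct})$.

Choose $S$ so that the flow of $F_0$ from $\theta_\infty$ is as close to $\theta_*$ as desired at time $S$. Then choose $T_1$ large, and finally $\gamma$ small. By continuous dependence on $\gamma$, the point $u^{T_1}$ is arbitrarily close to $\theta_\infty$. By Gronwall's inequality, $u^{T_1+\gamma^{-1}t}$ follows that flow for $0\le t\le S$, with error at most
$$C_S\big(|u^{T_1}-\theta_\infty|+e^{-cT_1}+\gamma\big).$$
So $Z^t$ enters any prescribed neighborhood of $(\theta_*,0)$ at an arbitrarily late time, without $\theta^t$ leaving $\mathcal K$.

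*Step 3: it converges, and its limit is linearly stable.* Put $P_*:=P(\theta_*)$ and $s:=P_*(u-\theta_\gamma)$. Near $\theta_*$, the pair $(f,P_*\theta)$ is a chart. So there is a point $\hat\theta(s)\in\mathcal M$ with $P_*(\hat\theta(s)-\theta_\gamma)=s$, and
$$|\theta-\hat\theta(s)|\le C(|w|+e^{-ct}).$$
By nondegeneracy of $\theta_*$, we have $s\cdot F_\gamma(\hat\theta(s))\le-c'|s|^2$ for small $s$ and $\gamma$. Also $|F_\gamma(\hat\theta(s))|\le C|s|$.

Let $\mathcal E:=|s|^2+|w|^2$. While $\mathcal E$ stays below a small constant, (3) and (9) give
$$\tfrac12\dot{\mathcal E}\le-c'\gamma|s|^2-|w|^2+C\gamma|w|(|s|+|w|)+C|s||w|^2+Ce^{-ct}\le-c''\gamma\,\mathcal E+Ce^{-ct}.$$
Together with Step 2, this shows that $Z^t\to Z_\gamma:=(\theta_\gamma,0)$.

On the invariant manifold $\{f=f_*,\ Qw=0\}$, the same inequality holds without its last term. Transversally, the linearized equations for $Qw$ and $f$ have matrices $-\mathrm{Id}$ and $-\bar J^{-1}\nabla_f^2L$. So all eigenvalues of $Dh(Z_\gamma)$ have negative real part.

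*Step 4: TANGO converges.* Fix $\gamma$. There is a norm $\|\cdot\|$ and a ball $B$ centered at $Z_\gamma$ such that, for $Z\in B$ and small $\delta$,
$$\|Z+\delta h(Z)-Z_\gamma\|\le(1-c\delta)\|Z-Z_\gamma\|.$$
Enlarge $\mathcal K$ and $W$ to contain a neighborhood of $B$ and of the limit trajectory. Take $\bar k=\infty$. We may assume that $\varepsilon$ is small, since otherwise the probability bound is trivial.

For a small constant $\epsilon_0$, let $\mathcal G$ be the event that every step $k\le\nu$ is regular and has $|\zeta_k|\le\epsilon_0$. By Corollary 10, $\Pr(\mathcal G)\ge1-C\varepsilon$.

On $\mathcal G$, the sequence $Y_k:=Z_k-\zeta_k$ satisfies $Y_k=Y_{k-1}+\delta_kh(Y_{k-1}+\zeta_{k-1})$. By Gronwall's inequality, it reaches the ball of one quarter the radius of $B$ before time $\nu$. From then on,
$$\|Y_k-Z_\gamma\|\le(1-c\delta_k)\|Y_{k-1}-Z_\gamma\|+C\delta_k|\zeta_{k-1}|,$$
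which keeps it in the ball of half the radius. Hence $\nu=\infty$ on $\mathcal G$, and $\zeta_k$ converges almost surely to some $\zeta_\infty$. The same inequality, with $\zeta_k-\zeta_\infty$ in place of $\zeta_k$, shows that $Z_k\to Z_\gamma$.

Note that $\mathcal G=\{\nu'=\infty\}$, for the stopping time $\nu':=\min(\nu,\inf\{k:|\zeta_k|>\epsilon_0\})$.

*Step 5: the central limit theorem.* Shift the index so that $\delta_k=1/k$ for large $k$. Put $\Delta_k:=f(\theta_k)-f_*$.

Apply (8) to $\phi=Df\,v$. Here $\bar\phi=Df\,n=\Delta+O(|\Delta|^2)$, and $\psi=Df\,(\gamma J)^+z$ has degree one. A Taylor expansion of $f$ gives, on $\mathcal G$,
$$k\Delta_k=(k-1)\Delta_{k-1}-I_k-(\chi_{k-1}-\chi_k)+O\big(|\Delta_{k-1}|^2+(1+|v_k|)^3/k\big).$$
Let $\mathsf M_k:=\sum_{j\le k}I_j1_{j\le\nu'}$. Its increments are bounded in $L^4$, so $\mathsf M_k=o(k^{0.6})$ almost surely. By Lemma 8, almost surely on $\mathcal G$, both $|v_k|$ and $\sum_{j\le k}(1+|v_j|)^3/j$ are $O(k^{0.3})$. Summing,
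$$k\Delta_k=-\mathsf M_k+O(k^{0.3})+O\Big(\sum_{j<k}|\Delta_j|^2\Big).$$

Since $\Delta_k\to0$, there is a finite random constant $C'$ such that $k|\Delta_k|\le C'k^{0.6}+\frac12\sum_{j<k}|\Delta_j|$. By induction, $|\Delta_k|\le6C'k^{-0.4}$. Therefore $\sqrt k\,\Delta_k=-\mathsf M_k/\sqrt k+o(1)$ on $\mathcal G$.

The increments are
$$I_k=Df\,J^+\big[(g_k-\nabla L)-(\hat A_k-J)(1-\delta_{k-1})v_{k-1}\big].$$
Their conditional covariance is $\Phi(\theta_{k-1},(1-\delta_{k-1})v_{k-1})$, where $\Phi$ is quadratic in $v$. It differs from $\Phi(\theta_{k-2},v_{k-1})$ by $O((1+|v_{k-1}|)^3/k)$. By Lemma 9 and Kronecker's lemma, its Cesàro averages converge almost surely on $\mathcal G$ to
$$C_\gamma:=\bar\Phi(Z_\gamma)=Df\,J^+\big(J+\mathbb E[(\hat A-J)V(\hat A-J)]\big)J^+Df^\top.$$
Off $\mathcal G$, the averaged covariances of the stopped increments tend to $0$.

We now use the martingale central limit theorem [HH80, Corollary 3.1]. It states that, under the conditional Lindeberg condition, if the averaged conditional covariances converge in probability, then $\mathsf M_k/\sqrt k$ converges stably to the centered Gaussian mixture with the limiting covariance. The $L^4$ bound gives the Lindeberg condition. Stable convergence allows conditioning on $\mathcal G$, which gives the limit law $\mathcal N(0,C_\gamma)$.

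Finally, $Df\,J^+Df^\top=\bar J^{-1}$, and Proposition 3(b) gives
$$0\preceq\mathbb E[(\hat A-J)V(\hat A-J)]\preceq\mathbb E[\hat AV\hat A]\preceq\frac{\gamma R^2}{2-\gamma R^2}\,J.$$
The bounds on $C_\gamma$ follow. ∎
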